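# A Gap Theorem for the Number of Fixpoint Variables in Kozen Proofs of Coalgebraic Game Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Kupke's completeness theorem for coalgebraic dynamic logics assumes that the pointwise operations are positive. We measure the cost of dropping this assumption by counting fixpoint variables in Kozen's calculus. We consider the monotone neighbourhood monad, with iteration as a least fixpoint, and any set of natural operations containing union and intersection. If the operations are positive up to a case distinction on degenerate games, then every valid formula has a proof with two variables. Otherwise, for infinitely many $n$, there is a valid formula of length $O(n\log n)$, with one star and $O(n)$ atomic games, whose proofs require $\Omega(n)$ variables. For the dual operation, the bound survives the addition of the normality axioms. Hence, also in the ordinary polymodal $\mu$-calculus, Kozen proofs of one-variable formulas of length $N$ can require $\Omega(N/\log N)$ variables.

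## 1 Introduction

Propositional Dynamic Logic (PDL) and Parikh's Game Logic (GL) [13] describe iteration by a least fixpoint, and both translate into a modal $\mu$-calculus with only two fixpoint variables. Hansen and Kupke [7] developed a common completeness argument for PDL and dual-free GL, parametric in a monad and a set $\theta$ of pointwise operations. Their Theorem 3.17 assumes that these operations are positive. This excludes the dual, and they propose extending the framework until it reaches full GL.

Derivations in their calculus stay inside the dynamic language, so they become two-variable proofs in Kozen's calculus [12]. One might hope that further operations cost only a few auxiliary variables. Our main result rules this out.

We work with the monotone neighbourhood monad and least fixpoint iteration, and assume that $\theta$ contains union and intersection. There are then just two possibilities. If all operations are *positive by cases*, a slight relaxation of positivity, then two variables suffice. If even one is not, then some valid formulas of length $O(n\log n)$, with a single star and $O(n)$ atomic games, require $\Omega(n)$ variables. Proofs may be arbitrarily long and may use arbitrary $\mu$-formulas as lemmas and invariants. For the dual, the lower bound also holds in Kozen's original calculus for Kripke models, which is complete by Walukiewicz's theorem [17].

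Berwanger, Grädel and Lenzi [3] showed that additional variables increase the expressive power of the $\mu$-calculus. Our formulas have one variable, and the others are needed only to prove them. Hirsch, Hodkinson and Maddux [8] studied the corresponding phenomenon in first-order logic.

For fixpoint logics, the closest work concerns proofs with one or two variables. One-variable proofs suffice for certain classes of flat fixpoint logics [15, 16], and the general flat case is recorded as open in [4]. A completeness proof for Parikh's calculus was proposed in [5], but it relies on a system that Kloibhofer [11] showed to be incomplete. Abou El Wafa and Platzer [1] obtained a complete extension of Parikh's calculus by passing through the full $\mu$-calculus. We know of no earlier lower bound on the number of variables in Kozen proofs that is unbounded on one-variable formulas.

## 2 Dynamic Logic and Fixpoint Proofs

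### 2.1 Dynamic syntax and semantics

Let $\mathcal MX$ be the set of upward closed families of subsets of $X$. Fix a set $\theta$ of natural operations $\sigma\colon\mathcal M^m\Rightarrow\mathcal M$ containing $\cup$ and $\cap$. The *$\theta$-formulas* and *games* are

$$
\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi,
\qquad
\alpha::=a\mid\varphi?\mid\alpha;\alpha\mid\alpha^*\mid\sigma(\alpha_1,\dots,\alpha_m).
$$

The length of a formula counts each letter as one symbol.

A model consists of a set $X$, a valuation, and a coalgebra $X\to\mathcal MX$ for each atomic game. We identify such a coalgebra with a monotone map on $\mathcal PX$. Then $[\![\langle\alpha\rangle\varphi]\!]=\alpha([\![\varphi]\!])$, where

$$
\psi?(U)=[\![\psi]\!]\cap U,\qquad
(\alpha;\beta)(U)=\alpha(\beta(U)),\qquad
\alpha^*(U)=\mu Z.\,U\cup\alpha(Z).
$$

Each $\sigma$ acts separately at each state. The dual of a map $g$ is $g^d(U)=\neg g(\neg U)$, and dualisation is a natural operation.

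**Remark 2.1.** Our star is Parikh's. In [7] it is defined as the join of the finite Kleisli powers, which for $\mathcal M$ does not validate the unfolding axiom. For example, on $\{0,1,2\}$ let $a(U)$ contain $1$ iff $0\in U$, contain $2$ iff $\{0,1\}\subseteq U$, and never contain $0$. Then $\bigcup_m a^m(\{0\})=\{0,1\}$ is not closed under $a$. We therefore use the least fixpoint, and verify the positive result for it in Section 3.1.

### 2.2 Pointwise operations

A family $W\in\mathcal MX$ has one of three *kinds*. It is *empty* if $X\notin W$, *full* if $\emptyset\in W$, and *proper* otherwise. The kind of a game $\alpha$ at a state is determined by $\langle\alpha\rangle\bot$ and $\langle\alpha\rangle\top$.

**Lemma 2.2.** Let $\sigma$ be a natural operation and $\kappa$ a tuple of kinds. There is a monotone Boolean function $f_\kappa$ such that, whenever $W_1,\dots,W_m$ have kinds $\kappa$, the truth value of $U\in\sigma_X(W_1,\dots,W_m)$ is $f_\kappa$ applied to the bits

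$$
\eta_i=[U\in W_i],\qquad \eta_i'=[X\setminus U\notin W_i]\qquad(W_i\text{ proper}).
$$

*Proof.* Apply naturality to the characteristic map $X\to2$ of $U$. The image of $W_i$ in $\mathcal M2$ is determined by its kind and, if it is proper, by these two bits. This gives $f_\kappa$.

For monotonicity, compare $U=\{0\}$ with $U=\{0,1\}$ in $X=\{0,1,2\}$. The chains $\{0\}\subset\{0,1\}$ and $\{2\}\subset\{1,2\}$ are mutually incomparable. Hence every increase of the bits is realised by suitable proper families. Now use that the value of $\sigma_X$ is upward closed. ∎

**Definition 2.3 (Positive by cases).** We call $\sigma$ *positive by cases* if no $f_\kappa$ depends on any $\eta_i'$.

An operation that is positive in the sense of [7, Definition 2.9] is monotone in $[X\setminus U\in W_i]$. By Lemma 2.2 it is also antitone in this bit, so it is positive by cases. The operations $\alpha^d$ and $\alpha\cup\alpha^d$ are not positive by cases.

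### 2.3 Kozen's calculus

The *$\mu$-formulas* are

$$
\varphi::=p\mid\neg p\mid x\mid\bot\mid\top\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle a\rangle\varphi\mid[a]\varphi\mid\mu x.\varphi\mid\nu x.\varphi,
$$

taken up to renaming of bound variables. Here $[a]$ denotes $a^d$. Let $\varphi^\partial$ be the De Morgan dual of $\varphi$, which negates proposition letters and leaves fixpoint variables unchanged. A *sentence* has no free fixpoint variables, and its negation is $\neg\varphi=\varphi^\partial$.

The lines of the calculus $\mathsf{Koz}$ are sentences. Its axioms are the propositional tautologies and $\varphi[\mu x.\varphi/x]\to\mu x.\varphi$. Its rules are modus ponens, monotonicity and induction, the last two being

$$
\frac{\varphi\to\psi}{\langle a\rangle\varphi\to\langle a\rangle\psi},
\qquad
\frac{\varphi[\psi/x]\to\psi}{\mu x.\varphi\to\psi}.
$$

It is sound for our models. Adding the normality axioms $\neg\langle a\rangle\bot$ and $\langle a\rangle(\varphi\vee\psi)\to\langle a\rangle\varphi\vee\langle a\rangle\psi$ gives the usual calculus $\mathsf{Koz}_K$ for Kripke models.

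**Definition 2.4 (Width).** The *width* of a $\mu$-formula is the largest number of free fixpoint variables in any of its subformulas. The width of a proof is the largest width of a line.

Apart from vacuous binders, width is the least number of variable names with which a formula can be written. Substituting sentences of width at most $k$ into a formula of width at most $k$ preserves that bound. The standard derivations of monotonicity for compound formulas, and of the unfolding law $\mu x.\varphi\leftrightarrow\varphi[\mu x.\varphi/x]$, use only Boolean combinations of such instances of subformulas. They therefore do not increase width.

A game $\alpha$ translates into a formula $\alpha[x]$ with at most $x$ free:

$$
a[x]=\langle a\rangle x,\quad
\psi?[x]=\psi\wedge x,\quad
(\alpha;\beta)[x]=\alpha[\beta[x]],\quad
\alpha^*[x]=\mu z.\,x\vee\alpha[z].
$$

Union, intersection and dual translate to $\vee$, $\wedge$ and $\partial$. For any other operation we put

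$$
\sigma(\bar\alpha)[x]=\bigvee_\kappa\Big(\mathrm{kind}_\kappa(\bar\alpha)\wedge f_\kappa\big((\alpha_i[x],\alpha_i[x]^\partial)_i\big)\Big).
\tag{1}
$$

Here $\mathrm{kind}_\kappa(\bar\alpha)$ is the sentence specifying the kinds, and $f_\kappa$ is written as a lattice term in the bits on which it depends. Finally, $\langle\alpha\rangle\varphi$ translates to $\alpha[\varphi]$. We identify $\theta$-formulas with their translations, all of which have width at most two.

## 3 The Width Gap

We first show that width two suffices for operations that are positive by cases. For the lower bound, we then construct a valid formula from an expander graph, together with a Boolean algebra in which that formula fails although all fixpoints of small width exist.

### 3.1 Positive operations

The next argument is the strong coherence argument of [7, 13] in algebraic form.

**Proposition 3.1.** If all operations in $\theta$ are positive by cases, then every valid $\theta$-formula has a $\mathsf{Koz}$-proof of width at most two.

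*Proof.* Let $A$ be the Boolean algebra of sentences of width at most two, modulo equivalence provable in that width. Each game $\alpha$ induces a monotone map on $A$, and $\alpha^*(b)$ is the least $c$ with $b\vee\alpha(c)\le c$.

For a finite subalgebra $A_0$, let $\lceil b\rceil$ be the least element of $A_0$ above $b$. Define a model $M$ on the atoms of $A_0$, identifying sets of atoms with elements of $A_0$. Interpret $p$ by $\lceil p\rceil$ and put $a^M(u)=\lceil a(u)\rceil$.

We claim that, for each $\theta$-formula $\varphi$, game $\alpha$ and $b\in A$, the following hold for all $A_0$ containing a suitable finite set:

1. $[\![\varphi]\!]^M=\varphi$;
2. $\alpha(u)\le\alpha^M(u)$ for all $u\in A_0$;
3. $b\in A_0$ and $\alpha^M(b)=\alpha(b)$.

We use simultaneous induction on formulas and games. Each step uses finitely many instances of the induction hypothesis. The atomic, Boolean and test cases are immediate, and the modal case of item 1 follows from item 3.

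For composition, $\alpha(\beta(u))\le\alpha(\beta^M(u))\le\alpha^M(\beta^M(u))$. Item 3 follows from its instances for $(\beta,b)$ and $(\alpha,\beta(b))$.

For $\sigma(\bar\alpha)$, item 3 at $\bot$ and $\top$ shows that kinds agree in $A$ and $M$. In (1), each $f_\kappa$ is a lattice term in the $\alpha_i[x]$ alone. Items 2 and 3 follow.

For iteration, $v=(\alpha^*)^M(u)$ satisfies $u\vee\alpha(v)\le u\vee\alpha^M(v)=v$, which gives item 2. For $c=\alpha^*(b)$, the induction hypothesis gives $b\vee\alpha^M(c)=b\vee\alpha(c)\le c$. Thus $(\alpha^*)^M(b)\le c$, and item 2 gives equality.

By item 1, every valid $\theta$-formula is the top element of $A$. ∎

### 3.2 A valid formula with one star

We use the existence of expanders [9]: there are constants $\Delta$ and $\varepsilon>0$ such that, for infinitely many $n$, some simple graph on $\{0,\dots,n-1\}$ has maximum degree at most $\Delta$ and satisfies

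$$
|\{(i,j): i\in I,\ j\notin I,\ i\sim j\}|\ge\varepsilon|I|
\qquad\text{whenever }|I|\le n/2.
\tag{2}
$$

Here $\sim$ is adjacency. Fix such a graph with $n$ large. An *arc* is an ordered pair of adjacent vertices.

Introduce a *data signal* $y_j$ for each vertex $j$, and *code signals* $c_b,\hat c_b$ for $0\le b<\lceil\log_2n\rceil$. The *owner* $o(\ell)$ of a signal $\ell$ is $j$ if $\ell=y_j$, and is $0$ if $\ell$ is a code signal.

**Definition 3.2 (Opposed pair).** Star-free games $a^+,a^-$ are *opposed* if, for a fresh letter $p$, the sentence $a^-[\neg p]\to\neg a^+[p]$ has a fixpoint-free $\mathsf{Koz}$-proof.

For example, a star-free game and its dual are opposed. Suppose we are given opposed pairs $a_\ell^\pm$ for all signals, and one further pair $s^\pm$. Choose pairwise contradictory conjunctions of literals $T_0,\dots,T_5$ over three proposition letters.

We define formulas in one variable $x$, writing application of games as juxtaposition. For each code signal $\ell$, put

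$$
\ell^+=a_\ell^+s^+(T_2\wedge x),\qquad \ell^-=a_\ell^-(T_3\wedge x).
$$

Let $C_i=\bigwedge_b c_b^\pm$ and $\hat C_i=\bigwedge_b\hat c_b^\pm$, where the sign at $b$ is $+$ exactly when bit $b$ of $i$ is $1$. Next put

$$
\begin{aligned}
y_j^+&=a_{y_j}^+(s^+)^3(T_0\wedge C_j\wedge x),&
z_i^+&=\bigwedge_{j\sim i}y_j^+,\\
y_j^-&=a_{y_j}^-(s^-)^2(T_1\wedge\hat C_j\wedge x),&
z_i^-&=\bigvee_{j\sim i}y_j^-,
\end{aligned}
$$

and

$$
\begin{aligned}
\Phi={}&\Big(T_0\wedge\bigvee_i(C_i\wedge z_i^+)\Big)
\vee\Big(T_1\wedge\bigvee_i(\hat C_i\wedge s^-z_i^-)\Big)\\
&\vee\big(T_2\wedge(s^+)^2z_0^+\big)\vee\big(T_3\wedge(s^-)^3z_0^-\big).
\end{aligned}
$$

Reading $x$ as $\top?$ and the $T_t$ as tests turns $\Phi$ and $c_0^+\wedge c_0^-$ into star-free games $\alpha$ and $\beta$, respectively. Define

$$
\Psi_n=\neg\langle\beta;\alpha^*\rangle\bot .
$$

If the opposed pairs have bounded length, then $\Psi_n$ has length $O(n\log n)$ and contains $O(n)$ atomic games.

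Informally, $x$ stores $n$ mutually recursive sets and their complements, each on its own region. The regions are described by the $C_i$ and $\hat C_i$, which the same recursion computes. The following proof unpacks these sets into $n$ variables.

**Lemma 3.3.** $\Psi_n$ has a $\mathsf{Koz}$-proof of width at most $n$. In particular, it is valid.

*Proof.* Write $\le$ for implication provable in width $n$. Solve the equations

$$
Y_i\leftrightarrow\bigwedge_{j\sim i}a_{y_j}^+(s^+)^3Y_j
$$

by eliminating one unknown at a time with $\mu$. This gives sentences $Y_i$ with $n$ variable names, for which the equations are instances of unfolding.

Put $Z_\ell=a_\ell^+(s^+)^3Y_{o(\ell)}$. Let $D_i$ say that the truth values of the $Z_{c_b}$ spell $i$ in binary, and define $\hat D_i$ likewise from the $Z_{\hat c_b}$. The $D_i$ are pairwise contradictory, as are the $\hat D_i$. Substitute for $x$ the sentence

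$$
\begin{aligned}
U={}&\Big(T_0\wedge\bigvee_i(D_i\wedge Y_i)\Big)
\vee\Big(T_1\wedge\bigvee_i(\hat D_i\wedge\neg s^+Y_i)\Big)\\
&\vee\big(T_2\wedge(s^+)^2Y_0\big)\vee\big(T_3\wedge\neg(s^+)^3Y_0\big).
\end{aligned}
$$

For code signals, monotonicity and opposition give $\ell^+\le Z_\ell$ and $\ell^-\le\neg Z_\ell$. Hence $C_j\le D_j$ and $\hat C_j\le\hat D_j$, so

$$
T_0\wedge C_j\wedge U\le Y_j,\qquad T_1\wedge\hat C_j\wedge U\le\neg s^+Y_j.
$$

It follows that $y_j^+\le Z_{y_j}$ and $y_j^-\le\neg Z_{y_j}$, and thus $z_i^+\le Y_i$ and $z_i^-\le\neg Y_i$.

Each of the four disjuncts of $\Phi$ now implies the corresponding disjunct of $U$. The induction rule gives $\langle\alpha^*\rangle\bot\le U$. Finally, $\langle\beta\rangle U\le Z_{c_0}\wedge\neg Z_{c_0}$. ∎

### 3.3 An algebra with missing limits

Let $V$ be a disjoint union of copies of $\mathbb N$, called *sectors*: one sector $P_i$ for each vertex and one sector $Q_{ij}$ for each arc. Put $Q_i=\bigcup_{j\sim i}Q_{ij}$. The *height* of a point is its number within its sector, and $Z{\restriction}m$ consists of the points of $Z$ of height less than $m$.

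Let $B_0$ be the algebra of finite and cofinite subsets of $V$, and let $B=B_0^6$. The coordinates $x_0,\dots,x_5$ of $x\in B$ are its *tracks*. A *polynomial* is a term built from variables, constants in $B_0$, union and intersection.

**Definition 3.4 (Profile).** A *profile* is a map from sectors to $\{0,\frac12,1\}$. It *separates* two sectors if it gives one the value $0$ and the other the value $1$. It is *admissible* if it separates $P_{i'}$ from $Q_{ij}$ only when $i'\sim j$.

We regard signals as profiles, with the following values and with value $\frac12$ elsewhere:

$$
y_j(P_i)=1,\quad y_j(Q_{ij})=0\quad(i\sim j),
\qquad
c_b(P_i)=\hat c_b(Q_{ij})=\text{bit }b\text{ of }i.
$$

A *literal* is a signal $\ell$ or its complement $\bar\ell=1-\ell$, which has the same owner. All literals are admissible, and only $y_j$ and $\bar y_j$ separate $P_i$ from $Q_{ij}$. Let $O_\ell$ be the union of the sectors on which $\ell$ is $1$.

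Consider the chain $L=\{\pm2^{-m}:m\in\mathbb N\}$, whose completion is $\bar L=L\cup\{0\}$. For each literal, define a monotone map $w_\ell\colon L\to B_0$ by

$$
w_\ell(-2^{-m})=O_\ell{\restriction}m,\qquad
w_\ell(2^{-m})=V\setminus(O_{\bar\ell}{\restriction}m).
$$

Then $w_\ell(-1)=\emptyset$, $w_\ell(1)=V$ and $\neg w_\ell(v)=w_{\bar\ell}(-v)$. In the other direction, define $\rho_i\colon B_0\to L$ by

$$
\rho_i(u)=
\begin{cases}
2^{-(m+1)}&\text{if }u\cap Q_i\ne\emptyset\text{ has least height }m,\\
-2^{-(m+2)}&\text{if }u\cap Q_i=\emptyset\text{ and }u\cap P_i\ne\emptyset\text{ has greatest height }m,\\
-1&\text{otherwise.}
\end{cases}
$$

A member of $B_0$ that misses $Q_i$ is finite, so this is well defined. We have $\rho_i(u\cup u')=\max(\rho_i(u),\rho_i(u'))$.

**Definition 3.5 (Bracket).** A *bracket* in a poset is an increasing sequence $(u^m)$ together with a decreasing sequence $(\bar u^m)$ such that $u^m\le\bar u^m$. A bracket in $L$ is *critical* if both sequences converge to $0$.

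A bracket in $B_0$ gives a point the value $1$ if it lies in $\bigcup_m u^m$, the value $0$ if it lies outside $\bigcap_m\bar u^m$, and the value $\frac12$ otherwise. It *has profile* $\pi$ if, in each sector $Z$, all but finitely many points get the value $\pi(Z)$. A bracket in a power of $B_0$ is *admissible* if every coordinate has an admissible profile.

Monotone maps send brackets to brackets. The first part of the next lemma is the observation behind Karchmer–Wigderson games [10].

**Lemma 3.6 (Separation).**

1. A polynomial applied to brackets with profiles yields a bracket with a profile. Every pair separated by this profile is separated by the profile of some argument.
2. The image under $w_\ell$ of any bracket in $L$ has a profile. This profile is $\ell$ if the bracket is critical, and separates no pair otherwise.

*Proof.* Union and intersection act on the three values as maximum and minimum. A constant in $B_0$ has constant profile $0$ or $1$. So the resulting profile is constant or is a maximum of minima of argument profiles. In the latter case, suppose it is $1$ at $Z$ and $0$ at $Z'$. Some minimum has all its arguments equal to $1$ at $Z$, and one of these arguments must be $0$ at $Z'$.

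For item 2, let $v\le\bar v$ be the two limits in $\bar L$. The union of the lower images is finite, $O_\ell$ or cofinite, according as $v<0$, $v=0$ or $v>0$. The intersection of the upper images is finite, $V\setminus O_{\bar\ell}$ or cofinite, according to the sign of $\bar v$. Thus a profile exists, and it is $\ell$ in the critical case. Otherwise $v<0$ or $\bar v>0$, so the profile omits $1$ or omits $0$. ∎

### 3.4 Fixpoints of small width

From now on let

$$
\delta=\frac{\varepsilon}{48\Delta^2},\qquad k=\lfloor\delta n\rfloor\ge1,
$$

and identify $B^k$ with $B_0^{6k}$.

**Definition 3.7 (Supported set).** An admissible bracket $\gamma$ in $B^k$ *supplies* the arc $(i,j)$ if one of its $6k$ profiles separates $P_i$ from $Q_{ij}$. A set $I$ of vertices is *$\gamma$-supported* if $\gamma$ supplies every arc $(i,j)$ with $i\in I$ and $j\notin I$.

As with tangles in graph minor theory [14], expansion lets us single out a largest small side.

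**Lemma 3.8.** Every admissible $\gamma$ has a greatest supported set among those of size at most $n/2$. This set, denoted $I(\gamma)$, has size at most $n/4$.

*Proof.* Fix one of the profiles and a value $v\in\{0,1\}$. Consider the arcs $(i,j)$ for which it is $v$ on $P_i$ and $1-v$ on $Q_{ij}$. If $(i,j)$ and $(i',j')$ are two such arcs, admissibility gives $i'\sim j$ and $i\sim j'$. There are thus at most $\Delta^2$ of them.

So $\gamma$ supplies at most $12k\Delta^2\le\varepsilon n/4$ arcs. By (2), a supported set of size at most $n/2$ has size at most $n/4$. The empty set is supported, and a union of two supported sets is supported. Hence the supported sets of size at most $n/2$ are closed under union. ∎

**Definition 3.9 (Gate, gated map).** A *gate* is a pair $(\ell,h)$ of a literal and a monotone map $h\colon B^k\to L$ such that, for all admissible $\gamma$,

$$
h\gamma\text{ is critical}\quad\Longrightarrow\quad o(\ell)\in I(\gamma).
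$$

Its *output* at $u$ is $w_\ell(h(u))$. A map $B^k\to B_0$ is *gated* if it is a polynomial in the coordinates of its argument and the outputs of finitely many gates. A map into $B$ or $B^k$ is gated if all its coordinates are. A unary map on $B$ is gated if its composite with the first projection $B^k\to B$ is.

Gated maps are monotone. They include constants and projections, and are closed under union and intersection.

They are also closed under $f\mapsto\neg f(\neg\,\cdot)$. Indeed, complementing a bracket and exchanging its two sequences changes neither admissibility nor $I(\gamma)$. So if $(\ell,h)$ is a gate, then $(\bar\ell,-h(\neg\,\cdot))$ is one too.

**Lemma 3.10 (Feedback).** Let $F\colon B^k\to B^k$ be monotone. Suppose each coordinate of $F(u)$ is given by a fixed polynomial in the coordinates of $u$, outputs of gates at $u$, and outputs of gates at $F(u)$. Then $(\ell,h\circ F)$ is a gate whenever $(\ell,h)$ is. Consequently $F$ is gated, and gated maps are closed under composition.

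*Proof.* Let $\gamma$ be admissible. By Lemma 3.6, so is $F\gamma$. Put $I=I(\gamma)\cup I(F\gamma)$, which has size at most $n/2$. We show that $I$ is $\gamma$-supported.

Take an arc $(i,j)$ with $i\in I$ and $j\notin I$. If $i\in I(\gamma)$, then $\gamma$ supplies it. Otherwise $F\gamma$ supplies it. By Lemma 3.6, $P_i$ and $Q_{ij}$ are then separated by a coordinate of $\gamma$ or by one of the gate outputs.

In the latter case, that gate is critical on $\gamma$ or on $F\gamma$, and its literal is $y_j$ or $\bar y_j$. The definition of a gate gives $j\in I$, a contradiction. Hence $\gamma$ supplies the arc.

By Lemma 3.8, $I(F\gamma)\subseteq I(\gamma)$. So if $hF\gamma$ is critical, then $o(\ell)\in I(\gamma)$. The consequences follow by substituting polynomials into polynomials. ∎

**Lemma 3.11 (Fixpoints).** Let $f\colon B^k\to B$ be gated. For each $u\in B^{k-1}$, the map $f(-,u)$ has a least prefixed point $f^\dagger(u)$ in $B$. The map $(x,u)\mapsto f^\dagger(u)$ is gated.

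*Proof.* Write

$$
f(x,u)=\Pi\big(x,u,w(h(x,u))\big).
$$

Here $\Pi$ is a tuple of six polynomials, $(\ell_1,h_1),\dots,(\ell_r,h_r)$ are gates, $h=(h_1,\dots,h_r)$, and $w(v)=(w_{\ell_1}(v_1),\dots,w_{\ell_r}(v_r))$.

Let $\Pi^\dagger(u,z)$ result from applying $\Pi(-,u,z)$ six times to the bottom element. It is again a tuple of polynomials. At each point of $V$ the iteration takes place in $\{0,1\}^6$, so $\Pi^\dagger(u,z)$ is the least prefixed point of $\Pi(-,u,z)$. Fix $u$, and for $v\in L^r$ put

$$
\xi(v)=\Pi^\dagger(u,w(v)),\qquad H(v)=h(\xi(v),u).
$$

*Step 1: $H$ has a least prefixed point in $L^r$.* We combine its lower and upper extensions, notions familiar from canonical extensions [6]. For $v\in\bar L^r$, obtain $v^{-m}$ and $v^{+m}$ by replacing each zero by $-2^{-m}$ and $2^{-m}$, respectively. Put

$$
H^-(v)=\sup_mH(v^{-m}),\qquad H^+(v)=\inf_mH(v^{+m}).
$$

Both maps extend $H$, and $H^-\le H^+$. Both are monotone: if $v\le v'$, then every $v^{-m}$ lies below some $(v')^{-m'}$, and dually. Define

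$$
\tilde H_q(v)=
\begin{cases}
H_q^-(v)&\text{if }H_q^-(v)<0,\\
H_q^+(v)&\text{otherwise,}
\end{cases}
\qquad 1\le q\le r.
$$

This is a monotone extension of $H$, and $\tilde H_q(v)=0$ implies $H_q^-(v)=H_q^+(v)=0$. Let $v$ be its least fixpoint in the complete lattice $\bar L^r$. It suffices to show that $v$ has no zero coordinate.

Let $\gamma$ be the bracket formed by $(\xi(v^{-m}),u)$ and $(\xi(v^{+m}),u)$. By Lemma 3.6, $\gamma$ is admissible, and it supplies $(i,j)$ only if $j=o(\ell_q)$ for some $q$ with $v_q=0$. For every such $q$, the bracket $h_q\gamma$ is critical, so $o(\ell_q)\in I(\gamma)$.

Thus every supplied arc ends in $I(\gamma)$. Since $I(\gamma)$ is supported, no arc leaves it, and by (2) it is empty. Hence no $v_q$ is zero.

*Step 2: $\xi(v)$ is the required element.* Since $H(v)=v$, it is a fixpoint of $f(-,u)$. Suppose $f(x,u)\le x$, and put $v'=h(x,u)$. Then $\xi(v')\le x$, so $H(v')\le v'$. It follows that $v\le v'$ and $\xi(v)\le x$.

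Least prefixed points depend monotonically on parameters, and we have shown that

$$
f^\dagger(u)=\Pi^\dagger\big(u,w(h(f^\dagger(u),u))\big).
$$

Lemma 3.10 therefore applies to $F(x,u)=(f^\dagger(u),u)$. ∎

We now use the usual algebraic semantics of the $\mu$-calculus (cf. [2]). We evaluate $\mu$ and $\nu$ as the least prefixed point and the greatest postfixed point *within $B$*.

**Proposition 3.12.** Interpret proposition letters in $B$ and atomic games by gated maps. Then every sentence with a $\mathsf{Koz}$-proof of width at most $k$ has value $\top$. If the atomic maps preserve finite joins, the same holds for $\mathsf{Koz}_K$.

*Proof.* By induction, every formula of width at most $k$ defines a gated map of any $k$ variables that include its free ones. Modalities and rearrangements of variables are covered by composition and duality. The case of $\mu$ is Lemma 3.11, vacuous binders being trivial, and $\nu$ follows by duality.

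So all fixpoints occurring in the proof exist. Evaluation commutes with substitution and sends negation to complement. The axioms and rules are then sound by the definition of a least prefixed point. ∎

### 3.5 The lower bound

For each signal $\ell$, define maps on $B$ by

$$
G_\ell(x)_t=w_\ell(\rho_{o(\ell)}(x_3)),\qquad
S(x)_t=x_{(t-1)\bmod4}\qquad(0\le t\le5).
$$

They preserve finite joins and do not depend on tracks $4$ and $5$. The map $S$ is gated and self-dual.

Each $G_\ell$ is gated as well. Put $i=o(\ell)$ and suppose that $x\mapsto\rho_i(x_3)$ is critical on an admissible bracket $\gamma$. On track $3$, the lower sequence then covers infinitely many points of $P_i$, and the upper sequence eventually omits each point of $Q_i$. So the profile is $1$ on $P_i$ and $0$ on every $Q_{ij}$. Hence $\{i\}$ is supported and $i\in I(\gamma)$.

Let $E\in B$ consist, on every track, of the points of height $0$ in the sectors $P_i$. Put $G_\ell'(x)=G_\ell(x\vee E)$. For $i=o(\ell)$ and all $m\ge0$, the definitions give

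$$
\begin{aligned}
x_3\supseteq P_i{\restriction}m&\ \Longrightarrow\ \text{every track of }G'_\ell(x)\text{ contains }O_\ell{\restriction}(m+1),\\
x_3\supseteq Q_i{\restriction}m&\ \Longrightarrow\ \text{every track of }(G'_\ell)^d(x)\text{ contains }O_{\bar\ell}{\restriction}(m+1).
\end{aligned}
\tag{3}
$$

We interpret $T_t$ as the element that is $V$ on track $t$ and empty elsewhere.

**Lemma 3.13.** Suppose that, under an interpretation by gated maps, $a_\ell^+$ denotes $G_\ell'$, $a_\ell^-$ denotes $(G_\ell')^d$, and both $s^+$ and $s^-$ denote $S$. Then $\Psi_n$ does not have value $\top$.

*Proof.* Let $x\in B$ be the value of $\langle\alpha^*\rangle\bot$, so $\Phi(x)\le x$. We prove by induction on $m$ that, for all vertices $i$,

$$
x_0\supseteq P_i{\restriction}m,\quad
x_1\supseteq Q_i{\restriction}m,\quad
x_2\supseteq P_0{\restriction}m,\quad
x_3\supseteq Q_0{\restriction}m.
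$$

This is trivial for $m=0$. Assume it for $m$. By (3), for each code signal and on every track,

$$
\ell^+(x)\supseteq O_\ell{\restriction}(m+1),\qquad
\ell^-(x)\supseteq O_{\bar\ell}{\restriction}(m+1).
\tag{4}
$$

So on every track $C_i(x)$ contains $P_i{\restriction}(m+1)$ and $\hat C_i(x)$ contains $Q_i{\restriction}(m+1)$.

The map $S^3$ moves track $0$ to track $3$, and $S^2$ moves track $1$ to track $3$. A second use of (3) therefore gives (4) for the data signals. Hence on every track $z_i^+(x)$ contains $P_i{\restriction}(m+1)$ and $z_i^-(x)$ contains $Q_i{\restriction}(m+1)$. These inclusions persist under $S$, so $\Phi(x)\le x$ completes the induction.

Now (4) holds for all $m$. On every track, $c_0^+(x)$ contains $P_1$ and $c_0^-(x)$ contains $P_0$. Infinite members of $B_0$ are cofinite, so these two sets meet. Thus $\beta(x)\ne\bot$. ∎

It remains to obtain suitable opposed pairs from an arbitrary operation that is not positive by cases.

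**Lemma 3.14.** Suppose $\sigma\in\theta$ is not positive by cases. There is an opposed pair $a^\pm$, built from $T_4$, $T_5$ and fresh atomic games, with the following property. For every gated $g\colon B\to B$ independent of tracks $4$ and $5$, the fresh games have a gated interpretation under which $a^+$ denotes $g$ and $a^-$ denotes $g^d$.

*Proof.* After renumbering the arguments, some $f_\kappa$ depends on $\eta_1'$. By monotonicity, we can fix the other bits, say $\eta_i=e_i$ for proper $i$ and $\eta_i'=e_i'$ for proper $i\ne1$, so that $f_\kappa$ becomes $\eta_1'$.

Take fresh atomic games $b_0,b_1,\dots,b_m$, where $m$ is the arity of $\sigma$. Put

$$
\begin{aligned}
R&=T_4\wedge\langle b_0\rangle\bot,&\tau&=(R?;b_0)\cup(\neg R')?,\\
R'&=T_5\wedge\langle b_0\rangle\bot,&\tau'&=(R'?;b_0)\cup(\neg R)?.
\end{aligned}
$$

Then $\tau[p]$ is equivalent to $R\vee(p\wedge\neg R')$, and $\tau'[p]$ to $R'\vee(p\wedge\neg R)$. Since $R$ and $R'$ are contradictory, $\tau$ and $\tau'$ are dual to each other. Moreover, $\tau[p]$ lies between $R$ and $\neg R'$, and its negation lies between $R'$ and $\neg R$.

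Let $\Gamma$ be the formula stating that

- $b_1,\dots,b_m$ have kinds $\kappa$;
- for proper $i$, both $\langle b_i\rangle R$ and $\langle b_i\rangle\neg R'$ have truth value $e_i$;
- for proper $i\ne1$, both $\langle b_i\rangle R'$ and $\langle b_i\rangle\neg R$ have truth value $1-e_i'$.

Define

$$
a^+=\Gamma?;b_1;\tau',\qquad a^-=\Gamma?;\sigma(b_1,\dots,b_m);\tau.
$$

At the argument $\tau[p]$, the formula $\Gamma$ forces all bits other than $\eta_1'$ to have their chosen values. So (1) gives

$$
a^-[p]\ \leftrightarrow\ \Gamma\wedge\neg\langle b_1\rangle\tau'[\neg p].
\tag{5}
$$

This argument uses only propositional reasoning and monotonicity. Hence the pair is opposed.

In $B$, interpret $b_0$ by the constant $\top$, so that $R=T_4$ and $R'=T_5$. Interpret the empty and full $b_i$ by the constants $\bot$ and $\top$.

Fix a point of $V$. For $t=4,5$, let $\chi_t(x)$ be $\top$ if that point lies in $x_t$, and $\bot$ otherwise. These maps are gated, because a map into $\{-1,1\}\subseteq L$ is never critical. For proper $i$, put

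$$
b_i=(\chi_4\wedge\chi_5)\vee(\chi_4\wedge e_i)\vee(\chi_5\wedge g_i),
$$

where bits are read as constants, $g_1=g$, and $g_i=1-e_i'$ for $i\ne1$.

These maps preserve $\bot$ and $\top$. They equal $e_i$ between $R$ and $\neg R'$, and $g_i$ between $R'$ and $\neg R$. Thus $\Gamma$ has value $\top$ and $a^+(x)=g(\tau'(x))=g(x)$. By (5), $a^-$ denotes $g^d$. ∎

**Theorem 3.15 (Width gap).** Let $\theta$ be a set of natural operations on $\mathcal M$ containing $\cup$ and $\cap$, and interpret iteration as a least fixpoint.

1. If every operation in $\theta$ is positive by cases, then every valid $\theta$-formula has a $\mathsf{Koz}$-proof of width at most two.
2. Otherwise, for infinitely many $n$, there is a valid $\theta$-formula of length $O(n\log n)$, with one star and $O(n)$ atomic games, whose least $\mathsf{Koz}$-proof width is greater than $\delta n$ and at most $n$. Here $\delta>0$ is an absolute constant.

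If $\theta$ contains the dual, the formulas in item 2 can be chosen so that the same bounds hold for $\mathsf{Koz}_K$.

*Proof.* Item 1 is Proposition 3.1.

For item 2, form $\Psi_n$ using a fresh copy of the pair from Lemma 3.14 for each $a_\ell^\pm$ and for $s^\pm$. Lemma 3.3 gives validity and the upper bound. Apply Lemma 3.14 to the maps $G_\ell'$ and $S$, and interpret all unused atomic games by the identity. By Lemma 3.13 and Proposition 3.12, $\Psi_n$ has no proof of width at most $\lfloor\delta n\rfloor$.

If the dual is available, take instead atomic games $a_\ell,s$ and a fresh proposition letter $e$, and put

$$
a_\ell^+=a_\ell;((\neg e)?)^d,\qquad a_\ell^-=(a_\ell^+)^d,\qquad s^+=s,\qquad s^-=s^d.
$$

Then $a_\ell^+[x]=\langle a_\ell\rangle(e\vee x)$. Interpret $a_\ell$, $s$ and $e$ by $G_\ell$, $S$ and $E$. Lemmas 3.3 and 3.13 apply as before. All atomic maps now preserve finite joins, so Proposition 3.12 covers $\mathsf{Koz}_K$. ∎

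**Corollary 3.16.**

(i) In the polymodal $\mu$-calculus over Kripke models, with an unbounded supply of modalities, there are valid one-variable sentences of arbitrarily large length $N$ for which every Kozen proof has a line with $\Omega(N/\log N)$ distinct fixpoint variables.

(ii) Every calculus for full GL whose proofs translate into $\mathsf{Koz}_K$-proofs of bounded width is incomplete. This includes Parikh's calculus and the calculus of [7] with the dual added.

*Proof.* The last family in the proof of Theorem 3.15 translates into sentences of length $O(n\log n)$. Their only fixpoint subformulas are two copies of the negation of $\mu x.\,\bot\vee\alpha[x]$, where $\alpha$ is star-free. They are valid in all monotone models, hence in all Kripke models. This proves (i) and the first claim of (ii).

In the two named calculi, the star axiom translates to unfolding and the star rule follows from induction. The remaining axioms and rules follow from propositional reasoning and monotonicity. Their proofs therefore translate with width two. ∎

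## 4 Conclusion

For the monotone neighbourhood monad with union and intersection, the positivity hypothesis of [7] can be relaxed to positivity by cases. Beyond that point, no fixed number of auxiliary variables restores completeness of Kozen's rules, and neither do $o(N/\log N)$ variables for formulas of length $N$. An extension of the framework to full GL must therefore contain principles that Kozen's calculus cannot simulate in bounded width.

Several questions remain. Our formulas use a growing number of atomic games, and we do not know whether the bound holds for a fixed number. They also use both union and intersection, so smaller sets of operations may behave differently. Finally, the bound is tight for the formulas $\Psi_n$, but we have not determined the worst case over all valid formulas of a given length.
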